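# Convergence of the online gradient algorithm for neuro-fuzzy systems without bounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Long, Ying and Qiao proved that online gradient learning converges for Mamdani neuro-fuzzy systems with Gaussian fuzzy sets, assuming that all weights stay bounded and that the stationary set has thin coordinate projections. We remove both assumptions without changing the algorithm. Let the learning rates be nonsummable and $O(m^{-\gamma})$. If $\gamma>7/9$, then for every training set and every initial value the error converges, the squared gradient norms are summable against the learning rates, and the weights either converge to a stationary point or tend to infinity. If the consequent parameters alone are bounded, the convergence of the error and this alternative hold for all $\gamma>1/2$, and for $\gamma\ge 3/5$ the gradient tends to zero at an explicit rate. Two examples show that the weights can tend to infinity from an open set of initial values, and that the Robbins–Monro conditions alone do not make the error converge.

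*Keywords:* Neuro-fuzzy systems; Online gradient learning; Unbounded weights; Asymptotic critical values; Convergence

## 1. Introduction

A neuro-fuzzy system represents a fuzzy rule base as a network whose parameters are fitted to data, often by taking a gradient step after each sample. Li, Long, Ying and Qiao [10] studied such an online gradient learning algorithm (OGLA) for the Mamdani model, parametrizing the Gaussian fuzzy sets by reciprocal widths as in [19]. Their theorem states that the error converges and its gradient tends to zero, provided that the weights are bounded. With a further hypothesis on the stationary set, the weights converge too. Boundedness is not known before training. A penalty term can enforce it, as in [20], but changes the problem being solved.

General results on incremental methods do not close this gap. Bertsekas and Tsitsiklis [2] allow unbounded iterates but need globally Lipschitz gradients. Li, Milzarek and Qiu [11] obtain convergence of bounded iterates from the Łojasiewicz inequality. For the rates $m^{-\gamma}$, $1/2<\gamma\le1$, their result already makes the hypothesis on the stationary set unnecessary for bounded runs. Qiu, Ma, Li and Milzarek [17] prove that the iterates either converge or tend to infinity, and Mordukhovich and Pérez-Aros [13] treat inexact proximal versions. Both papers again need globally Lipschitz gradients, which the neuro-fuzzy error does not have.

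Less is known under weaker smoothness. There are results on approximate stationarity for shuffling methods [7,8], on convergence or divergence under independent sampling [16], and on batch descent for networks whose weights may grow [14]. Patel and Berahas [15] show that, under local smoothness alone, the objective can diverge along gradient descent with diminishing steps. For the gradient *flow* of smooth networks, Kranz, Gallon, Dereich and Jentzen [9] prove that the weights either converge, or escape while the loss tends to an asymptotic critical value. They name the lack of control over the Hessian as the obstacle to a discrete version.

In this paper we obtain that control for OGLA and prove convergence of the error along possibly unbounded runs. Two properties of Gaussian rules are the main new ingredients. First, the consequents, centres and reciprocal widths obey separate growth bounds, which do not depend on any decrease of the error. Second, an algebraic identity makes the derivative with respect to a distant centre much smaller than a direct estimate suggests.

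Section 2 fixes the model. Section 3 contains the algorithm and the main theorem. Section 4 gives two examples, and Section 5 states what remains open. The technical lemmas are proved in the Appendix.

## 2. The neuro-fuzzy systems

Consider $n$ rules and $p$ inputs. Rule $i$ has a consequent $u_i$, centres $c_{li}$ and reciprocal widths $b_{li}$, $l=1,\dots,p$. We collect them in $\mathbf w=(\mathbf u,\mathbf c,\mathbf b)\in\mathbb R^N$, where $N=(2p+1)n$. For training samples $(\mathbf x^j,o^j)$, $j=0,\dots,J-1$, the firing strengths and outputs are

$$
h_i^j=\exp\Big(-\sum_{l=1}^p b_{li}^2(x_l^j-c_{li})^2\Big),\qquad y_j=\sum_{i=1}^n u_ih_i^j. \tag{1}
$$

The residuals and the error function are

$$
e_j=y_j-o^j,\qquad E_j=\tfrac12e_j^2,\qquad E=\sum_{j=0}^{J-1}E_j. \tag{2}
$$

Put $X=\max_{j,l}|x_l^j|$. For a fixed pair $(l,i)$, let $d_j=x_l^j-c_{li}$ and $S_q=\sum_j e_ju_ih_i^jd_j^{\,q}$. Then

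$$
u_i\frac{\partial E}{\partial u_i}=S_0,\qquad \frac{\partial E}{\partial c_{li}}=2b_{li}^2S_1,\qquad \frac{\partial E}{\partial b_{li}}=-2b_{li}S_2. \tag{3}
$$

## 3. The algorithm and its convergence analysis

### 3.1. Online gradient learning algorithm

From any $\mathbf w^0$, OGLA generates

$$
\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j}),\qquad m\ge0,\quad 0\le j<J. \tag{4}
$$

In [10], $\pi_m(j)=j$. We allow an arbitrary permutation $\pi_m$ in each cycle. The assumptions of [10] are:

- **(A1)** All iterates lie in a bounded open set $\Omega$.
- **(A2)** $\eta_m>0$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.
- **(A3)** Each coordinate projection of the set of stationary points in $\Omega$ has empty interior.

Every point with $\mathbf b=0$ and $\sum_iu_i=J^{-1}\sum_jo^j$ is stationary, whatever its centres. Thus (A3) fails whenever $\Omega$ contains such a point.

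### 3.2. Convergence analysis

We measure training time by $t_m=2+\sum_{k=0}^m\eta_k$. Fix numbers

$$
0\le\nu\le\tfrac12,\qquad s>1+5\nu,
$$

and consider the following conditions.

- **(B1)** $\eta_m>0$, $\sum\eta_m=\infty$ and $\eta_m=O(t_m^{-s})$.
- **(B2)** $\|\mathbf u^{mJ+j}\|=O(t_m^\nu)$ for $0\le j<J$.

Lemma 1 shows that **(B2) is automatic for $\nu=1/2$**. For $\nu=0$, it says that the consequents are bounded.

We write $A_m\lesssim B_m$ if $A_m\le CB_m$ for all large $m$. The constant may depend on the run, but not on $m$. Under (B1), $t_{m+1}/t_m\to1$, and comparison with an integral gives

$$
\sum_{k\le m}\eta_kt_k^{-q}\lesssim t_m^{1-q}\quad(0\le q<1),\qquad
\sum_{k\ge m}\eta_kt_k^{-q}\lesssim t_m^{1-q}\quad(q>1). \tag{5}
$$

Let $K_m$ be the convex hull of $\mathbf w^{mJ},\dots,\mathbf w^{(m+1)J}$. Put $\mathbf w_m=\mathbf w^{mJ}$ and $\mathbf g_m=\nabla E(\mathbf w_m)$, and define $\mathbf r_m$ by

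$$
\mathbf w_{m+1}=\mathbf w_m-\eta_m(\mathbf g_m+\mathbf r_m). \tag{6}
$$

Lemmas 1–4 are proved in the Appendix. The first two bound the growth of the weights and the effect of one cycle.

**Lemma 1.** *(a) If $\eta_m>0$ and $\eta_m\to0$, then (B2) holds with $\nu=1/2$.*

*(b) Under (B1) and (B2), we have $\|\mathbf b\|\lesssim\sqrt{\log t_m}$ and $\|\mathbf c\|\lesssim t_m^{(1+\nu)/3}$ on $K_m$.*

**Lemma 2.** *Assume (B1) and (B2). Suppose that $\|\mathbf c\|\lesssim t_m^\beta$ on $K_m$, where $0<\beta\le(1+\nu)/3$, and put $\Lambda_m=t_m^{\nu+\beta}$. Then $E$ is bounded on $\bigcup_mK_m$. Uniformly for $\mathbf w\in K_m$,*

$$
\|\nabla^2E_j(\mathbf w)\|\lesssim\Lambda_m^2,\qquad \operatorname{diam}K_m\lesssim\eta_m\Lambda_m,\qquad \|\mathbf r_m\|\lesssim\eta_m\Lambda_m^3, \tag{7}
$$

$$
|E(\mathbf w)-E(\mathbf w_m)|+\|\nabla E(\mathbf w)-\mathbf g_m\|\lesssim\eta_m\Lambda_m^3. \tag{8}
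$$

*For all large $m$,*

$$
E(\mathbf w_{m+1})\le E(\mathbf w_m)-\tfrac12\eta_m\|\mathbf g_m\|^2+\tfrac12\eta_m\|\mathbf r_m\|^2. \tag{9}
$$

The next lemma describes the cancellations that occur when a centre is far from the data.

**Lemma 3.** *Assume the hypotheses of Lemma 2.*

*(a) At $\mathbf w_m$, every centre with $|c_{li}|\ge2X+1$ satisfies*

$$
\Big|c_{li}\frac{\partial E}{\partial c_{li}}\Big|\lesssim t_m^\nu\log t_m\,\big(\|\mathbf g_m\|+c_{li}^{-2}\big). \tag{10}
$$

*(b) If $\nu=0$, then for large $m$ the eigenvalues of $\nabla^2E$ at any point of $K_m$ are at least*

$$
-C\log t_m\,\big(t_m^{2\beta}\|\nabla_{\mathbf u}E\|+t_m^\beta\big).
$$

The fourth lemma is a quantitative, coordinatewise variant of D'Acunto's finiteness theorem for asymptotic critical values [4].

**Lemma 4.** *For $\theta>0$ and $R\ge1$, let*

$$
Z_\theta(R)=\big\{\mathbf w:\ \|\mathbf w\|\le R,\ \ (1+|w_k|)\,|\partial_kE(\mathbf w)|\le R^{-\theta}\ \text{ for }k=1,\dots,N\big\}.
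$$

*There is a finite set $V_\theta\subset\mathbb R$ with the following property. For each $\sigma\in(0,\theta)$ and all large $R$, every $\mathbf w\in Z_\theta(R)$ satisfies $\operatorname{dist}(E(\mathbf w),V_\theta)\le R^{-\sigma}$.*

Since $E$ is real analytic, it also satisfies the Łojasiewicz inequality [12].

**Lemma 5.** *For each $\bar{\mathbf w}$ there are $\vartheta_0\in(0,1)$, $C>0$ and a ball about $\bar{\mathbf w}$ on which $|E-E(\bar{\mathbf w})|^\vartheta\le C\|\nabla E\|$ for all $\vartheta\in[\vartheta_0,1)$.*

We can now state the main result.

**Theorem 1.** *Let the training samples, the initial value and the permutations in (4) be arbitrary, and assume (B1) and (B2). Then the following hold for $j=0,\dots,J-1$.*

*(i) There is $E^*\ge0$, independent of $j$, such that $E(\mathbf w^{mJ+j})\to E^*$.*

*(ii) We have $t_m^{-1}\sum_{k\le m}\eta_k\|\nabla E(\mathbf w^{kJ+j})\|^2\to0$. If $s>\frac32+4\nu$, then*

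$$
\sum_{m=0}^\infty\eta_m\|\nabla E(\mathbf w^{mJ+j})\|^2<\infty.
$$

*(iii) Either the whole sequence $\{\mathbf w^k\}$ converges to a stationary point of $E$, or $\|\mathbf w^k\|\to\infty$.*

*(iv) Suppose that $\nu=0$, and that either $s\ge3/2$ or the centres are bounded. Then, in both cases of (iii) and for every $\varepsilon>0$,*

$$
|E(\mathbf w^{mJ+j})-E^*|=O(t_m^{-1/2+\varepsilon}),\qquad \|\nabla E(\mathbf w^{mJ+j})\|=O(t_m^{-1/16+\varepsilon}).
$$

**Proof.** By Lemma 1, we may use Lemma 2 with $\beta=(1+\nu)/3$. For this choice,

$$
\eta_m\Lambda_m^3\lesssim t_m^{1+4\nu-s}\to0. \tag{11}
$$

We treat the four statements in turn.

**Proof of Statement (i).** The last term of (9) need not be summable. We use instead a level-crossing argument, in the way Sard's theorem is used for bounded stochastic approximation [1].

Let $a>\nu$ and $0<\sigma<\min\{a-\nu,(2a-\nu)/3\}$. We claim that there is a finite set $V$ such that, for all large $m$,

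$$
\|\mathbf g_m\|\le t_m^{-a}\quad\Longrightarrow\quad \operatorname{dist}(E(\mathbf w_m),V)\le t_m^{-\sigma}. \tag{12}
$$

Write $t=t_m$ and suppose that $\|\mathbf g_m\|\le t^{-a}$. Up to a constant, the quantity $(1+|w_k|)|\partial_kE|$ at $\mathbf w_m$ is at most

- $t^{\nu-a}$ for a consequent, by (B2);
- $t^{-a}\sqrt{\log t}$ for a reciprocal width, by Lemma 1;
- $t^{(\nu-2a)/3}$ for a centre of modulus at most $t^{(a+\nu)/3}$;
- $(t^{\nu-a}+t^{(\nu-2a)/3})\log t$ for any other centre, by (10).

Also $\|\mathbf w_m\|\lesssim\sqrt t$. Choose $\theta$ strictly between $\sigma$ and $\min\{a-\nu,(2a-\nu)/3\}$. Then $\mathbf w_m\in Z_\theta(t)$ for large $m$, and Lemma 4 gives (12).

Now take $\nu<a<s-1-4\nu$. By (7) and (11), $\|\mathbf r_m\|\le t_m^{-a}$ eventually. The sequence $E(\mathbf w_m)$ is bounded. If it does not converge, choose $v\notin V$ strictly between its lower and upper limits. For infinitely many $m$ we then have

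$$
E(\mathbf w_m)\le v<E(\mathbf w_{m+1}).
$$

For large such $m$, (9) gives $\|\mathbf g_m\|<\|\mathbf r_m\|\le t_m^{-a}$ and $0\le v-E(\mathbf w_m)\le\eta_mt_m^{-2a}$. Hence (12) forces $v\in V$, a contradiction. So $E(\mathbf w_m)$ converges, and (8) extends the limit to all iterates.

**Proof of Statement (ii).** Summing (9) and using (7), (8) and (11), we obtain

$$
\sum_{k\le m}\eta_k\|\nabla E(\mathbf w^{kJ+j})\|^2\lesssim1+\sum_{k\le m}\eta_kt_k^{-2(s-1-4\nu)}.
$$

The number $2(s-1-4\nu)$ is positive, and it exceeds $1$ when $s>\frac32+4\nu$. Both assertions follow from (5).

**Proof of Statement (iii).** With (i) available, we can localize the argument of [11,17]. Suppose that $\|\mathbf w^k\|$ does not tend to infinity. Since $\operatorname{diam}K_m\to0$, the sequence $\{\mathbf w_m\}$ has a cluster point $\bar{\mathbf w}$, and $E(\bar{\mathbf w})=E^*$. Apply Lemma 5 on a ball of radius $2\rho$, with $\vartheta<1$ so close to $1$ that $\vartheta(2s-1)>1$.

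Consider a large $m$ with $\|\mathbf w_m-\bar{\mathbf w}\|\le\rho$. Then $K_m$ lies in that ball, where the first two derivatives of each $E_j$ are bounded. Therefore, for a constant $C_1$,

$$
\|\mathbf r_m\|+\|\mathbf g_{m+1}-\mathbf g_m\|\le C_1t_m^{-s}.
$$

For every $m$, define

$$
G_m=E(\mathbf w_m)-E^*+C_1^2\sum_{k\ge m}\eta_kt_k^{-2s},\qquad \omega_m=t_m^{-s}+t_m^{-\vartheta(2s-1)}.
$$

By (i) and (5), $G_m\to0$ and $\sum\eta_m\omega_m<\infty$. For the indices under consideration, (9), (5) and Lemma 5 give

$$
G_m-G_{m+1}\ge\tfrac12\eta_m\|\mathbf g_m\|^2,\qquad \max\{|G_m|,|G_{m+1}|\}^\vartheta\lesssim\|\mathbf g_m\|+\omega_m.
$$

Let $\psi(x)=\int_0^x|\xi|^{-\vartheta}d\xi$ for $x\in\mathbb R$. Then

$$
\eta_m(\|\mathbf g_m\|-\omega_m)\le\frac{\eta_m\|\mathbf g_m\|^2}{\|\mathbf g_m\|+\omega_m}\lesssim\psi(G_m)-\psi(G_{m+1}),
$$

and consequently

$$
\|\mathbf w_{m+1}-\mathbf w_m\|\le\eta_m(\|\mathbf g_m\|+\|\mathbf r_m\|)\le C_2\big(\psi(G_m)-\psi(G_{m+1})+\eta_m\omega_m\big). \tag{13}
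$$

Choose a large $m_0$ such that $\|\mathbf w_{m_0}-\bar{\mathbf w}\|<\rho/2$ and

$$
C_2\Big(2\sup_{m\ge m_0}|\psi(G_m)|+\sum_{m\ge m_0}\eta_m\omega_m\Big)<\rho/2.
$$

By induction and (13), $\|\mathbf w_m-\bar{\mathbf w}\|\le\rho$ for all $m\ge m_0$. Thus (13) holds for all these $m$, and the sequence has finite length. It converges to $\bar{\mathbf w}$, and so do the iterates inside the cycles. Finally, $\sum\eta_m\|\mathbf g_m\|<\infty$ and $\sum\eta_m=\infty$ imply $\nabla E(\bar{\mathbf w})=0$.

**Proof of Statement (iv).** Write $A_m\preccurlyeq B_m$ if $A_m\lesssim t_m^\varepsilon B_m$ for every $\varepsilon>0$.

*Step 1: a better bound on the centres.* We show that

$$
\|\mathbf c\|\preccurlyeq t_m^{1/4}\ \text{ on }K_m,\qquad \|\mathbf r_m\|\preccurlyeq t_m^{-3/4}, \tag{14}
$$

and that the left side of (8) is $\preccurlyeq t_m^{-3/4}$. If the centres are bounded, this follows from Lemma 2 with small $\beta$.

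Suppose instead that $s\ge3/2$. Lemma 2 with $\beta=1/3$ gives $\|\mathbf r_k\|\lesssim t_k^{-1/2}$. By (9), (5) and the Cauchy–Schwarz inequality,

$$
\sum_{k\le m}\eta_k\|\mathbf g_k\|^2\preccurlyeq1,\qquad \sum_{k\le m}\eta_k\|\mathbf g_k\|\preccurlyeq t_m^{1/2}.
$$

Fix a centre $c=c_{li}$. On $K_k$ we have $|\partial_cy_j|\lesssim\|\mathbf b\|\preccurlyeq1$ and $\|\nabla y_j\|+\|\nabla\partial_cy_j\|\preccurlyeq t_k^{1/3}$, and the residuals are bounded. The $c$-row of $\nabla^2E_j$ is therefore $\preccurlyeq t_k^{1/3}$. It follows that the $c$-component of $\mathbf r_k$ is $\preccurlyeq t_k^{1/3}\operatorname{diam}K_k\lesssim t_k^{-5/6}$.

Disregard a fixed number of initial cycles. By (6) and (10), a cycle $k\le m$ that starts with $|c|\ge t_m^{1/4}$ changes $c$ by at most

$$
C_\varepsilon t_m^\varepsilon\,\eta_k\big(t_m^{-1/4}\|\mathbf g_k\|+t_m^{-3/4}+t_k^{-5/6}\big).
$$

The sum of these quantities over $k\le m$ is $O(t_m^{1/4+2\varepsilon})$. Since $\operatorname{diam}K_k\to0$, each maximal string of such cycles starts with $|c|\le t_m^{1/4}+O(1)$. This proves the first bound in (14). The other assertions follow from Lemma 2 with $\beta>1/4$ arbitrarily close to $1/4$.

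It now suffices to prove (iv) for $j=0$.

*Step 2: the error.* Put

$$
D_m=E(\mathbf w_m)-E^*+\tfrac12\sum_{k\ge m}\eta_k\|\mathbf r_k\|^2.
$$

The last sum is $\preccurlyeq t_m^{-1/2}$. By (9), $D_m$ eventually decreases to zero, and $\sum_{k\ge m}\eta_k\|\mathbf g_k\|^2\le2D_m$. Let $I_m=\{k\le m:t_k\ge t_m/2\}$. For large $m$, $\sum_{k\in I_m}\eta_k\ge t_m/2$.

Suppose that $D_m\preccurlyeq t_m^{-q}$ for some $0\le q<1/2$. Then some $k\in I_m$ has $\|\mathbf g_k\|\preccurlyeq t_m^{-(1+q)/2}$. Apply (12) at this index, with $a<(1+q)/2$ and $\sigma<2a/3$ arbitrarily close to these bounds. Since $V$ is finite and $E(\mathbf w_k)\to E^*$, the point of $V$ nearest to $E(\mathbf w_k)$ is eventually $E^*$. Hence

$$
D_m\le D_k\preccurlyeq t_m^{-(1+q)/3}.
$$

Starting from $q=0$, the iterates of $q\mapsto(1+q)/3$ increase to $1/2$. Thus $D_m\preccurlyeq t_m^{-1/2}$, which proves the rate for the error. It also gives

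$$
\sum_{k\in I_m}\eta_k(\|\mathbf g_k\|^2+\|\mathbf r_k\|^2)\preccurlyeq t_m^{-1/2},\qquad \min_{k\in I_m}\|\mathbf g_k\|\preccurlyeq t_m^{-3/4}. \tag{15}
$$

*Step 3: the gradient.* Let $\mathbf v_k=\nabla_{\mathbf u}E(\mathbf w_k)$. Since $\partial E/\partial u_i=\sum_je_jh_i^j$, the $\mathbf u$-rows of $\nabla^2E$ are $\preccurlyeq t_k^{1/4}$ on $K_k$. Using (6), $\|\mathbf v_k\|\le\|\mathbf g_k\|$ and $\eta_kt_k^{1/4}\to0$, we get

$$
\|\mathbf v_{k+1}\|^2-\|\mathbf v_k\|^2\preccurlyeq t_k^{1/4}\eta_k(\|\mathbf g_k\|^2+\|\mathbf r_k\|^2).
$$

Summing from the index that attains the minimum in (15) gives $\|\mathbf v_m\|\preccurlyeq t_m^{-1/8}$. By Step 1, the same bound holds for $\nabla_{\mathbf u}E$ on all of $K_m$.

Let $H_k$ be the average of $\nabla^2E$ over the segment $[\mathbf w_k,\mathbf w_{k+1}]$, so that

$$
\mathbf g_{k+1}=(I-\eta_kH_k)\mathbf g_k-\eta_kH_k\mathbf r_k.
$$

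By Lemma 3(b), the eigenvalues of $H_k$ are at least $-\lambda_k$, where $0\le\lambda_k\preccurlyeq t_k^{3/8}$. By (7) and (14), $\|H_k\|\preccurlyeq t_k^{1/2}$ and $\|H_k\mathbf r_k\|\preccurlyeq t_k^{-1/4}$. In particular $\eta_k\|H_k\|\to0$. So, for large $m$ and $k\in I_m$,

$$
\|\mathbf g_{k+1}\|\le(1+\eta_k\lambda_k)\|\mathbf g_k\|+\eta_kt_m^{-1/16}.
$$

Let $k_1$ be the last index in $I_m$ with $\|\mathbf g_{k_1}\|\le t_m^{-1/16}$. It exists by (15). If $k_1=m$, we are done. Otherwise $\|\mathbf g_{k_1+1}\|\le3t_m^{-1/16}$, and for $k_1<k<m$,

$$
\|\mathbf g_{k+1}\|^2-\|\mathbf g_k\|^2\preccurlyeq t_m^{3/8}\eta_k\|\mathbf g_k\|^2.
$$

Summing and using (15) gives $\|\mathbf g_m\|^2\preccurlyeq t_m^{-1/8}$. The proof of Theorem 1 is complete. $\square$

For the usual learning rates, the theorem takes the following form.

**Corollary 1.** *Let $\eta_m>0$, $\sum\eta_m=\infty$ and $\eta_m=O(m^{-\gamma})$. In each row below, the error converges, and the weights either converge to a stationary point or tend to infinity.*

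| Assumption on the iterates | Exponent | Conclusion for the gradient |
|---|---|---|
| none | $\gamma>7/9$ | $\sum_m\eta_m\Vert\nabla E(\mathbf w^{mJ+j})\Vert^2<\infty$ |
| $\mathbf u$ bounded | $\gamma>1/2$ | the weighted mean in (ii) tends to zero |
| $\mathbf u$ bounded | $\gamma\ge3/5$ | $\nabla E(\mathbf w^k)\to0$, with the rates in (iv) |
| $\mathbf u$ and $\mathbf c$ bounded | $\gamma>1/2$ | $\nabla E(\mathbf w^k)\to0$, with the rates in (iv) |

**Proof.** We may assume $\gamma<1$. Then $t_m=O(m^{1-\gamma})$, so (B1) holds with $s=\gamma/(1-\gamma)$. The values $\gamma=7/9,\ 1/2,\ 3/5$ correspond to $s=7/2,\ 1,\ 3/2$. Use Lemma 1(a) and $\nu=1/2$ in the first row, and $\nu=0$ in the others. $\square$

## 4. Examples

Both examples have one rule, one input, three samples $x^j=j-1$ and the natural cyclic order. Let $\bar{\mathbf y}=(1,2,4)$, and take the targets

$$
\mathbf o=\bar{\mathbf y}+\epsilon(4,-4,1),\qquad \mu=\tfrac12\|\bar{\mathbf y}-\mathbf o\|^2.
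$$

The vector $(4,-4,1)$ is normal at $\bar{\mathbf y}$ to the surface $\Gamma=\{\mathbf y:y_0y_2=y_1^2\}$. Let $B=\{\mathbf y:\frac12\|\mathbf y-\mathbf o\|^2\le4\mu\}$. Fix $\epsilon>0$ so small that:

- $B$ lies within distance $1/10$ of $\bar{\mathbf y}$;
- $\mathbf o$ lies in the region $y_0y_2>y_1^2$;
- $\bar{\mathbf y}$ is the only $\mathbf y\in\Gamma\cap B$ at which $\mathbf y-\mathbf o$ is normal to $\Gamma$.

The last property holds for small $\epsilon$ by the tubular neighbourhood theorem. From (1),

$$
y_2/y_0=e^{4b^2c},\qquad y_0y_2=y_1^2e^{-2b^2},\qquad u=y_1e^{b^2c^2}. \tag{16}
$$

On the closed set $W=\{E\le4\mu\}$, therefore, $b$ is bounded and $b^2c$ lies between two positive constants. It follows that $c=O(\log(2+\|\mathbf w\|))$ on $W$, and that $\|\mathbf w\|\to\infty$ in $W$ forces $c\to\infty$ and $b\to0$. The set $\{E<2\mu\}$ is nonempty: take $4b^2c=\log4$, $u=2e^{b^2c^2}$ and $c$ large.

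The set $W$ contains no stationary point. At such a point, (3) would give $S_0=S_1=S_2=0$. This Vandermonde system forces $e_jy_j=0$ for every $j$. Hence $\mathbf y=\mathbf o$, contrary to (16).

**Example 1. (Escape from an open set of initial values).** *Let $E(\mathbf w^0)<4\mu$ and $\eta_m=\eta_0(m+1)^{-\gamma}$ with $7/9<\gamma<1$. For all sufficiently small $\eta_0>0$, $\|\mathbf w^k\|\to\infty$.*

Here the constants are independent of $\eta_0\le1$. We have $\eta_m\le C\eta_0t_m^{-s}$ with $s=\gamma/(1-\gamma)>7/2$. Put $\rho=\|\mathbf w^0\|+\sqrt{2E(\mathbf w^0)+1}+1$. Suppose that $\mathbf w_k\in W$ and $\|\mathbf w_k\|\le\rho\sqrt{t_k}$ for all $k\le m$.

On the ball of radius $(\rho+1)\sqrt{t_k}$ about the origin, we have $\|\nabla y_j\|\le Ct_k$, $\|\nabla E_j\|\le Ct_k^{3/2}$ and $\|\nabla^2E_j\|\le Ct_k^2$. For small $\eta_0$, cycle $k$ stays in this ball. The computation in the proof of Lemma 2 then gives (9) and $\|\mathbf r_k\|\le C\eta_0t_k^{3-s}$ for every $k\le m$. Thus $\sum_{k\le m}\eta_k\|\mathbf r_k\|^2\le C\eta_0^2$.

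For small $\eta_0$, it follows that $\mathbf w_{m+1}\in W$ and $\sum_{k\le m}\eta_k\|\mathbf g_k\|^2\le2E(\mathbf w^0)+1$. By (6) and the Cauchy–Schwarz inequality, $\|\mathbf w_{m+1}\|\le\rho\sqrt{t_{m+1}}$. By induction, every $\mathbf w_m$ lies in $W$. Since $W$ has no stationary point, Corollary 1 gives $\|\mathbf w^k\|\to\infty$.

These runs violate (A1), while the first row of Corollary 1 applies to them.

**Example 2. (Failure of convergence under (A2) alone).** *If $E(\mathbf w^0)\le3\mu$, there are learning rates satisfying (A2) for which $E(\mathbf w^k)$ does not converge and $\nabla E(\mathbf w^k)$ is unbounded.*

First consider the gradient flow $\mathbf w(\tau)$ from a point of $W$. It stays in $W$ and satisfies $\int\|\nabla E\|^2d\tau\le4\mu$. Hence it exists for all $\tau\ge0$, $\|\mathbf w(\tau)\|=O(\sqrt\tau)$ and $c=O(\log\tau)$. Along some sequence of times tending to infinity, $\|\nabla E\|\le\tau^{-1/2}$. Since $W$ has no stationary point, $c\to\infty$ and $b\to0$ along this sequence. By (3), $S_1,S_2=O(\tau^{-1/2}\log\tau)$.

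The bounded quantities $T_q=\sum_je_jy_j(x^j)^q$ satisfy

$$
cT_1=T_2-S_2-cS_1,\qquad cT_0=T_1-S_1,
$$

so $T_0,T_1\to0$. Each limit $\mathbf y$ of the outputs lies in $\Gamma\cap B$, and $\mathbf y-\mathbf o$ is orthogonal to $(y_j)_j$ and $(x^jy_j)_j$. These two vectors span the tangent plane of $\Gamma$. Therefore the outputs tend to $\bar{\mathbf y}$ along this sequence.

Next consider points of $W$ with $c\to\infty$ and $\mathbf y\to\bar{\mathbf y}$. From such a point, run one cycle with rate $\xi/c^3$, where $0\le\xi\le\xi_0=1/(8\epsilon)$. A step of this cycle that starts in $W$ and uses sample $j$ has

$$
\Delta u=O(c^{-3}),\qquad \Delta c=O(c^{-3}),\qquad \Delta b/b=(2\xi e_jy_j+o(1))/c.
$$

It multiplies each of the three outputs by $\exp(-4\xi e_jy_jb^2c)+o(1)$. For $\xi=\xi_0$, the factor in the first step tends to $2$, so that step leaves $W$. For $\xi=0$, the error stays below $2\mu$. By continuity, some $\xi\in(0,\xi_0)$ makes the largest error during the cycle exactly $3\mu$.

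At an iterate where this value is attained, $\mathbf y=\lambda\bar{\mathbf y}+o(1)$ for some $\lambda\in[1/2,2]$. Since $\mathbf o-\bar{\mathbf y}$ is orthogonal to $\bar{\mathbf y}$,

$$
\tfrac12(\lambda-1)^2\|\bar{\mathbf y}\|^2=2\mu+o(1),\qquad T_0=\lambda(\lambda-1)\|\bar{\mathbf y}\|^2+o(1).
$$

Thus $T_0$ stays away from zero, and $|\partial E/\partial b|=2|b|c^2|T_0+o(1)|\to\infty$.

Finally, build the rates in stages $q=q_0,q_0+1,\dots$, with $q_0$ large. From the current point, choose a flow time $\tau\ge1$ at which $c>q$ and $\|\mathbf y-\bar{\mathbf y}\|<1/q$. As $M\to\infty$, $M$ cycles with rate $\tau/M$ converge to the flow on $[0,\tau]$, since each is an Euler step with error $O(M^{-2})$. Choose $M$ so large that the two strict inequalities hold after these cycles and $\tau^2/M\le2^{-q}$. Then add the single cycle constructed above. Its rate is at most $\xi_0q^{-3}$, and it ends in $\{E\le3\mu\}$.

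The resulting rates satisfy (A2). Every stage contains an error below $2\mu$ and an error equal to $3\mu$, and the gradients at the latter iterates tend to infinity.

## 5. Conclusion

For nonsummable learning rates of order $O(m^{-\gamma})$ with $\gamma>7/9$, OGLA needs neither (A1) nor (A3). Its error always converges, and its weights converge to a stationary point unless they tend to infinity. Throughout the range $1/2<\gamma<1$ suggested in [10], the same conclusions hold if only the consequents are bounded. Example 1 shows that escape to infinity cannot be excluded. Our condition (B1) is stronger than (A2), and Example 2 shows that some strengthening is necessary when nothing is assumed about the iterates.

Two questions remain open. We have not shown that the exponents $7/9$ and $3/5$ are optimal. Also, for escaping runs outside the scope of Theorem 1(iv), we have proved decay of the gradient only in the summed or averaged sense of Theorem 1(ii), and not along the whole sequence.

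## Appendix

**Proof of Lemma 1.** Consider one step of (4), with rate $\eta$, target $o$, residual $e$ and vector of firing strengths $\mathbf h$. A superscript $+$ marks the value after the step.

(a) We use the standard energy estimate for the least-mean-squares rule (cf. [3]). We have $\mathbf u^+=\mathbf u-\eta e\mathbf h$, $\mathbf u\cdot\mathbf h=e+o$ and $\|\mathbf h\|^2\le n$. Once $n\eta\le1/2$,

$$
\|\mathbf u^+\|^2\le\|\mathbf u\|^2-2\eta e(e+o)+n\eta^2e^2\le\|\mathbf u\|^2-\tfrac12\eta e^2+\eta o^2.
$$

Summing over the steps of cycles $0,\dots,m$ gives $\|\mathbf u\|^2\lesssim t_m$ throughout these cycles, which proves (a). It also gives $\sum\eta e^2\lesssim t_m$, and hence $\sum\eta|e|\lesssim t_m$.

(b) Fix $(l,i)$ and write $b=b_{li}$, $c=c_{li}$. Let $x$ be the $l$-th input of the current sample, and put

$$
d=x-c,\qquad z=bd,\qquad \kappa=2\eta eu_ih_iz,\qquad \alpha=2\eta|e||u_i|.
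$$

By (B1), (B2) and the preceding estimate,

$$
\alpha\lesssim t_m^{2\nu-s}\ \text{ in cycle }m,\qquad \sum_{\text{cycles }0,\dots,m}\alpha\lesssim t_m^{1+\nu}. \tag{17}
$$

The updates are $\Delta b=\kappa d$ and $\Delta c=-\kappa b$, and $|\kappa|\le\alpha|z|\exp(-z^2)$. Therefore

$$
|\Delta b|\le\alpha\min\{|d|,1/|b|\},\qquad |\Delta c|\le\alpha\min\{|b|,1/|d|\}, \tag{18}
$$

$$
(b^+)^2-(x-c^+)^2=(1-\kappa^2)(b^2-d^2). \tag{19}
$$

Identity (19) is the balance relation known for gradient descent on a product of two factors (cf. [6]). Here $x$ changes from step to step, so the identity cannot simply be iterated.

*The increments tend to zero.* Let $M=\max\{|b|,|c|,4X+1\}$, so that $|d|\le2M$. Suppose that $\alpha\le1/4$, and apply (18). If $|b|\le M/2$, then $|b^+|\le M$; otherwise $|\Delta b|\le2\alpha/M$. If $|c|\le M/2$, then $|c^+|\le M$; otherwise $|d|\ge M/4$ and $|\Delta c|\le4\alpha/M$. Hence $(M^+)^2\le M^2+12\alpha$. By (17), $M\lesssim t_m^{(1+\nu)/2}$ in cycle $m$, and

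$$
|\Delta b|+|\Delta c|\le3\alpha M\lesssim t_m^{(1+5\nu)/2-s}\to0.
$$

*The reciprocal widths.* Choose $\delta\in(0,1]$ such that distinct values among the $x_l^j$ are at least $2\delta$ apart. The function

$$
\varphi(c)=\min\Big\{\delta^2,\ \min_j(x_l^j-c)^2\Big\}
$$

is $2\delta$-Lipschitz, and it equals $(x-c)^2$ when $|x-c|\le\delta$. Fix a step $k_0$ from which on $\alpha\le1/4$ and $|\Delta b|,|\Delta c|\le\delta/2$. For large $m$, put $t=t_m$ and $L=4\delta^{-1}\sqrt{\log t}$. Consider a step between $k_0$ and the end of cycle $m$ that starts with $|b|\ge L$.

If $|d|\le\delta/2$, then (19) shows that $b^2-\varphi(c)$ does not increase. If $|d|>\delta/2$, then $z^2\ge4\log t$, and so

$$
|\kappa z|\le\alpha z^2\exp(-z^2)\le\alpha\exp(-z^2/2)\le\alpha t^{-2}.
$$

In this case $\Delta(b^2)=2\kappa z+(\kappa z/b)^2\le3|\kappa z|$ and $|\Delta\varphi|\le2\delta|\kappa b|\le4|\kappa z|$.

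By (17), the increases of $b^2-\varphi(c)$ over all these steps add up to $O(1)$. For large $m$, each maximal string of such steps starts with $|b|\le L+1$. Thus $b^2\le(L+1)^2+O(1)$ up to the end of cycle $m$.

*The centres.* Put $L'=t^{(1+\nu)/3}$, and consider a step in the same range that starts with $|c|\ge L'$. For large $m$, $|d|\ge L'/2\ge|b|$. Since $c^2-b^2=(d^2-b^2)+2xc-x^2$, relations (18) and (19) give

$$
\Delta(c^2-b^2)\le2X|\Delta c|\le4X\alpha/L'.
$$

Each maximal string of these steps starts with $|c|\le L'+1$. Therefore

$$
c^2\lesssim(L')^2+\log t+t^{1+\nu}/L'\lesssim(L')^2.
$$

Both bounds pass to $K_m$ by convexity. $\square$

**Proof of Lemma 2.** Write $t=t_m$. The function $\exp(-\|\mathbf z\|^2)$ has bounded derivatives of orders one and two. On $K_m$, each function $b_{li}(x_l^j-c_{li})$ has gradient $O(t^\beta)$, by Lemma 1, and bounded Hessian. Hence

$$
|e_j|\lesssim t^\nu,\qquad \|\nabla y_j\|\lesssim\Lambda_m,\qquad \|\nabla^2y_j\|\lesssim t^{\nu+2\beta}.
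$$

Since $\nabla^2E_j=\nabla y_j\nabla y_j^T+e_j\nabla^2y_j$, the first bound in (7) follows. Note also that $\eta_m\Lambda_m^3\lesssim t^{1+4\nu-s}\to0$.

Let $\mathbf e$ be the residual vector at $\mathbf w_m$. Adding the lengths of the $J$ steps gives

$$
\operatorname{diam}K_m\lesssim\eta_m\big(\Lambda_m\|\mathbf e\|+\Lambda_m^2\operatorname{diam}K_m\big).
$$

Thus $\operatorname{diam}K_m\lesssim\eta_m\Lambda_m\|\mathbf e\|$. From

$$
\mathbf r_m=\sum_j\big[\nabla E_{\pi_m(j)}(\mathbf w^{mJ+j})-\nabla E_{\pi_m(j)}(\mathbf w_m)\big]
$$

we then get $\|\mathbf r_m\|\lesssim\eta_m\Lambda_m^3\|\mathbf e\|$. For large $m$, $\eta_m\|\nabla^2E\|\le1$ on $K_m$, so Taylor's formula yields

$$
E(\mathbf w_{m+1})\le E(\mathbf w_m)-\eta_m\mathbf g_m\cdot(\mathbf g_m+\mathbf r_m)+\tfrac12\eta_m\|\mathbf g_m+\mathbf r_m\|^2.
$$

This is (9).

It remains to bound $\mathbf e$. Let $\mathbf o=(o^j)_j$. If $\|\mathbf e\|\ge\|\mathbf o\|+1$, then at $\mathbf w_m$,

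$$
\|\mathbf u\|\,\|\mathbf g_m\|\ge\mathbf u\cdot\nabla_{\mathbf u}E=\mathbf e\cdot(\mathbf e+\mathbf o)\ge\|\mathbf e\|,
\qquad \|\mathbf u\|\,\|\mathbf r_m\|\lesssim t^{1+5\nu-s}\|\mathbf e\|.
$$

Since $s>1+5\nu$, for large $m$ we have $\|\mathbf r_m\|\le\|\mathbf g_m\|$, and the cycle does not increase $E$. If $\|\mathbf e\|<\|\mathbf o\|+1$, the cycle increases $E$ by at most $o(1)$. So $E(\mathbf w_m)$ is bounded, which completes (7).

Each residual varies by $O(\eta_m\Lambda_m^2)$ on $K_m$. Hence $E$ is bounded on $\bigcup_mK_m$, and (8) follows from this and (7). $\square$

**Proof of Lemma 3.** Write $t=t_m$. The residuals are bounded by Lemma 2.

(a) Fix $(l,i)$ and omit these indices. The sum $T=\sum_je_juh^j(x^j)^2$ is $O(t^\nu)$ and equals $S_2+2cS_1+c^2S_0$. Multiplying by $b^2$ and using (3), we obtain

$$
c\,\partial_cE=b^2T+\tfrac12b\,\partial_bE-b^2c^2u\,\partial_uE. \tag{20}
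$$

If $|bc|\le4\sqrt{\log t}$, then (10) follows from (20) and $|c|\ge1$. Otherwise, since $|d_j|\ge|c|/2$, every $z_j=bd_j$ satisfies $z_j^2\ge4\log t$. In that case

$$
|c\,\partial_cE|\le4\sum_j|e_j||u|z_j^2\exp(-z_j^2)\lesssim t^{\nu-2}\lesssim t^\nu c^{-2},
$$

because $c^2\lesssim t$.

(b) The matrix $\sum_j\nabla y_j\nabla y_j^T$ is positive semidefinite, so it suffices to bound the entries of $\sum_je_j\nabla^2y_j$. This matrix is block diagonal, with one block for each rule. Fix a rule, omit its index, and put $d_l^j=x_l^j-c_l$ and $z_l^j=b_ld_l^j$.

In the chain rule, a derivative with respect to $c_l$ contributes a factor $b_l=O(\sqrt{\log t})$, and a derivative with respect to $b_l$ contributes a factor $d_l^j=O(t^\beta)$. So all entries other than those indexed by a pair $(b_l,b_{l'})$ are $O(t^\beta\log t)$. With the Kronecker symbol $\delta_{ll'}$, the $(b_l,b_{l'})$ entry is

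$$
\sum_je_juh^jP_j,\qquad P_j=4(z_l^jd_l^j)(z_{l'}^jd_{l'}^j)-2\delta_{ll'}(d_l^j)^2.
$$

If $\|\mathbf z^j\|^2\ge4\log t$ for every $j$, then $h^j|P_j|\lesssim t^{2\beta-2}$ and the entry is bounded.

Otherwise all $\|\mathbf z^j\|$ are $O(\sqrt{\log t})$, because $\|\mathbf z^j-\mathbf z^{j'}\|\lesssim\|\mathbf b\|\lesssim\sqrt{\log t}$. Then $z_l^jd_l^j=O(t^\beta\sqrt{\log t})$, while

$$
z_l^jd_l^j-z_l^0d_l^0=(x_l^j-x_l^0)(z_l^j+z_l^0)=O(\sqrt{\log t}),\qquad (d_l^j)^2-(d_l^0)^2=O(t^\beta).
$$

Hence $P_0=O(t^{2\beta}\log t)$ and $P_j-P_0=O(t^\beta\log t)$. The entry therefore equals $P_0\,u\,\partial_uE+O(t^\beta\log t)$, which proves (b). $\square$

**Proof of Lemma 4.** By Wilkie's theorem [18], the real field with the exponential function is o-minimal. The function $E$ and the set

$$
A=\{(R,E(\mathbf w)):R\ge1,\ \mathbf w\in Z_\theta(R)\}
$$

are definable in this structure. We use the following standard facts [5].

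- A definable subset of $\mathbb R$ that is unbounded above contains a half-line.
- A definable family of nonempty sets has a definable choice function.
- A definable function of one variable is eventually $C^1$ and monotone.
- Over a suitable half-line $(R_0,\infty)$, a definable planar set is a finite union of graphs of continuous definable functions and open bands between such functions. The boundaries $\pm\infty$ are allowed.

Call a definable function $v$ a *selection* if $(R,v(R))\in A$ for all large $R$. Every selection has the form $v(R)=E(\mathbf w(R))$ for a definable curve $\mathbf w(R)\in Z_\theta(R)$. The coordinates of this curve are eventually $C^1$ and monotone. For large $R$, the variation of $v$ on $[R,2R]$ is therefore at most

$$
R^{-\theta}\sum_{k=1}^N\int_R^{2R}\frac{|w_k'(\xi)|}{1+|w_k(\xi)|}\,d\xi\le2NR^{-\theta}\log(1+2R).
$$

Summing over dyadic intervals shows that $v$ has a finite limit $v_\infty$, and that

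$$
|v(R)-v_\infty|=O(R^{-\theta}\log R). \tag{21}
$$

Decompose $A$ into graphs and bands over a half-line. The two boundaries of a band have the same limit in $[-\infty,\infty]$. Otherwise, for any real $v_0$ strictly between the two limits, $v_0+1/\log R$ would be a selection violating (21). Thus each piece has a single limit, which is finite because the piece contains a selection. Let $V_\theta$ be the finite set of these limits. Every selection converges to a point of $V_\theta$.

If the conclusion failed for arbitrarily large $R$, it would fail on a half-line. Definable choice would then give a selection with $\operatorname{dist}(v(R),V_\theta)>R^{-\sigma}$ for all large $R$. This contradicts (21), since $\sigma<\theta$. $\square$

## References

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 1–68.

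[2] D.P. Bertsekas, J.N. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000) 627–642.

[3] N. Cesa-Bianchi, P.M. Long, M.K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, IEEE Trans. Neural Netw. 7 (1996) 604–619.

[4] D. D'Acunto, Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale, Ann. Polon. Math. 75 (2000) 35–45.

[5] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[6] S.S. Du, W. Hu, J.D. Lee, Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, in: Advances in Neural Information Processing Systems 31, 2018.

[7] Q. He, P. Yu, Z. Chen, H. Huang, Revisiting convergence: shuffling complexity beyond Lipschitz smoothness, arXiv:2507.08913, 2025.

[8] C. Josz, L. Lai, X. Li, Proximal random reshuffling under local Lipschitz continuity, arXiv:2408.07182, 2024.

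[9] J. Kranz, D. Gallon, S. Dereich, A. Jentzen, SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures, arXiv:2505.09572, 2025.

[10] L. Li, Z. Long, H. Ying, Z. Qiao, An online gradient-based parameter identification algorithm for the neuro-fuzzy systems, Fuzzy Sets Syst., doi:10.1016/j.fss.2020.11.003.

[11] X. Li, A. Milzarek, J. Qiu, Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, SIAM J. Optim. 33 (2023) 1092–1120.

[12] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS lecture notes, 1965.

[13] B.S. Mordukhovich, P. Pérez-Aros, Inexact proximal random reshuffling in nonconvex optimization, arXiv:2611.15916, 2026.

[14] S. Mu, D. Klabjan, Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness, arXiv:2608.11479, 2026.

[15] V. Patel, A.S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, arXiv:2210.02418, 2022.

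[16] V. Patel, S. Zhang, B. Tian, Global convergence and stability of stochastic gradient descent, arXiv:2110.01663, 2021.

[17] J. Qiu, B. Ma, X. Li, A. Milzarek, A KL-based analysis framework with applications to non-descent optimization methods, arXiv:2406.02273, 2024.

[18] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.

[19] W. Wu, L. Li, J. Yang, Y. Liu, A modified gradient-based neuro-fuzzy learning algorithm and its convergence, Inf. Sci. 180 (2010) 1630–1642.

[20] H.S. Zhang, W. Wu, F. Liu, M.C. Yao, Boundedness and convergence of online gradient method with penalty for feedforward neural networks, IEEE Trans. Neural Netw. 20 (2009) 1050–1054.
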